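# How Many Links Does It Take to Minimize Polarization and Disagreement on Many Topics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** People discuss many topics over one set of social ties, and a link that moderates one debate may do nothing for another. Musco, Musco and Tsourakakis showed how to design a weighted network that minimizes polarization plus disagreement on a single topic in the Friedkin–Johnsen model. They also proved that $O(n/\epsilon^2)$ edges suffice to come within a factor $1+\epsilon$ of the optimum. We ask:

> If $n$ agents hold opinions on $k$ topics, how many links does one network need in order to keep total polarization and disagreement within a factor $1+\epsilon$ of the optimum?

We determine the worst-case answer together with its leading constant. For every $k$, all sufficiently small $\epsilon>0$ and all $n\ge\epsilon^{-2}$, it is
$$\bigl(1\pm O(\epsilon^{1/4})\bigr)\,\frac{kn}{1+2k\epsilon}.$$
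In particular, average degree $(1+o(1))/\epsilon$ suffices for any number of topics. If the designer may use only a prescribed set of links, the worst-case answer is instead $(1\pm O(\epsilon^{1/4}))\,kn/(1+k\epsilon)$. For many topics, our first bound is therefore half of what any rounding theorem for general experimental design can give. The saving comes from geometry: when all links are allowed, an optimal network joins only pairs whose expressed opinions are at maximum distance, so two links at the same agent form an angle of at most $60^\circ$.

## 1 Introduction

A recommender system that connects two users connects them on every subject they talk about. Two users may disagree about taxes and agree about immigration. Linking them then reduces polarization on the first topic and does little for the second. A designer could build a good network for each topic and overlay the results, but users can maintain only so many contacts. It is natural to ask how the number of contacts must grow with the number of topics, and whether it ever stops growing.

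We study this in the framework of Musco, Musco and Tsourakakis [17]. Opinions follow the Friedkin–Johnsen dynamics [10] on an undirected network, and a designer distributes a fixed total edge weight so as to minimize polarization plus disagreement at equilibrium. We let $k$ topics evolve separately on the same network and add up their objectives.

> **Problem 1.** What is the least number $N(n,k,\epsilon)$ such that, for all innate opinions of $n$ agents on $k$ topics and every total edge weight, some network with at most $N(n,k,\epsilon)$ edges is within a factor $1+\epsilon$ of optimal?

A platform may be able to recommend only certain pairs, such as friends of friends. This gives a second version.

> **Problem 2.** What is the corresponding number $N_{\rm res}(n,k,\epsilon)$ if the instance also prescribes a set of allowed pairs, to which both the sparse network and the optimum are confined?

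**• Optimal networks.** With all pairs allowed, a network is optimal exactly when each of its edges is a diameter of the set of expressed opinions in $\mathbb R^k$ (Theorem 1). For $k<n$, exact optimality takes $kn-\binom{k+1}{2}$ edges in the worst case (Theorem 2). The upper bound here is a classical dimension count, and we show that networks attain it.

**• The trade-off between links, topics and accuracy.** Our main result, Theorem 5, answers both problems. For every $k$, all sufficiently small $\epsilon>0$ and all $n\ge\epsilon^{-2}$,
$$N(n,k,\epsilon)=\bigl(1\pm O(\epsilon^{1/4})\bigr)\frac{kn}{1+2k\epsilon},\qquad N_{\rm res}(n,k,\epsilon)=\bigl(1\pm O(\epsilon^{1/4})\bigr)\frac{kn}{1+k\epsilon}.$$
Thus each new topic costs about $n$ edges while $k\ll1/\epsilon$. For $k\gg1/\epsilon$, the requirement levels off at about $n/(2\epsilon)$ edges in Problem 1 and $n/\epsilon$ in Problem 2.

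**• Method.** Both bounds are achieved by repeatedly deleting the cheapest edge and re-optimizing the remaining weights. The main step is to show that, in Problem 1, the other links of the two affected agents can absorb half the cost of a deletion.

**Roadmap.** Section 2 reviews earlier work. Section 3 contains the results and proofs. Section 4 lists open questions.

**Notation.** Fix a budget $m>0$. A *network* is a vector $w\ge0$, indexed by the pairs of $[n]$, with $\|w\|_1=m$. Its edge set $E(w)$ is its support. Unlike [17], we do not require connectivity, so that minima are attained.

Let $\chi_i$ and $\chi_e$ denote standard basis vectors, and put $b_e=\chi_i-\chi_j$ for $e=ij$. For any real vector $v$ indexed by pairs, let $L_v=\sum_e v_eb_eb_e^T$ and $M_v=I+L_v$. We write $|x|$ for Euclidean length, $\langle X,Y\rangle=\operatorname{Tr}X^TY$, $\|X\|$ for the Frobenius norm, and $\|X\|_A^2=\langle X,AX\rangle$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

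## 2 Related Work

To our knowledge, Problems 1 and 2 have not been posed before.

**Polarization and disagreement.** The closest work is [17]. Its $O(n/\epsilon^2)$ bound comes from spectral sparsification [2], and the argument applies unchanged to $k$ topics. Later papers treat unknown or adversarial opinions [5, 11] and perturbations of an existing network [20]. Friedkin–Johnsen models with several interacting topics appear in [19, 23]. Our dynamics is their uncoupled case.

**Optimizing over graph topologies.** Optimality conditions for edge weights often become distance constraints on an embedding. Examples are fastest mixing processes [21] and minimum total effective resistance [12]. Theorem 1 is a condition of this familiar kind. Daitch, Kelner and Spielman [7] use a dimension count to show that graphs fitted to vector data are sparse. Johnson and Walters [14] minimize average resistance among unweighted graphs with a given number of edges.

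**Experimental design.** Our objective is a Bayesian linear design criterion with candidate vectors $b_e$. The upper bound in Theorem 2 is the classical support bound for such criteria; see Chaloner [4].

For A-optimal design in dimension $p$ with repetitions, Nikolov, Singh and Tantipongpipat [18] obtain ratio $K/(K-p+1)$ from $K$ points, so about $p/\epsilon$ points give ratio $1+\epsilon$. Regularized and Bayesian versions with $O(p/\epsilon+\epsilon^{-2}\log(1/\epsilon))$ points appear in [22, 8]. Lau and Zhou [16] apply design rounding to networks. The order $n/\epsilon$ is therefore to be expected, and we do not claim it as new. Our contributions are the constant $1/2$, the sharp dependence on $k$, and the matching lower bounds.

**Techniques.** Greedy removal analyzed by averaging is used in subset selection [1]. Adjusting the surviving weights after a deletion is the idea behind Optimal Brain Surgeon [13]. Preserving degrees is known to help in sketching Laplacians [6], and our adjustment is modeled on it. The new ingredient is Lemma 1, which converts the geometry of an optimal network into a factor of two.

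## 3 Proposed Method

### 3.1 Polarization and Disagreement on Several Topics

Row $i$ of $S\in\mathbb R^{n\times k}$ holds the innate opinions of agent $i$. As in [17], we center every topic, so $\vec 1^{\,T}S=0$, and we assume $S\ne0$. Scaling $S$ does not affect approximation ratios, so all our examples can be scaled and shifted to have opinions in $[0,1]$.

The equilibrium of a network $w$ is $Z_w=M_w^{-1}S$. It is also centered. Writing $z_i$ for its rows, the sum over topics of the polarization–disagreement index is
$$\mathcal I(w)=\underbrace{\sum_i|z_i|^2}_{\text{polarization}}+\underbrace{\sum_{ij}w_{ij}|z_i-z_j|^2}_{\text{disagreement}}=\langle S,M_w^{-1}S\rangle .$$
This is a convex function of $w$ [17]. It also equals the expected index of one random centered topic with second-moment matrix $SS^T$.

Let $\Gamma\neq\emptyset$ be the set of allowed pairs. In Problem 1 it contains all pairs. Let $\mathrm{OPT}$ be the minimum of $\mathcal I(w)$ subject to $E(w)\subseteq\Gamma$.

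**An example.** Take three agents whose opinions on two topics form an equilateral triangle, with $SS^T=I-\frac13\vec1\,\vec1^{\,T}$, and let $m=3$. Table 1 shows the best network with each number of edges. Exact optimality needs all three, but most of the benefit comes from the first two.

| Edge weights | Polarization | Disagreement | Index |
|---|---|---|---|
| $3$ | 1.020 | 0.122 | 1.143 |
| $1.5,\ 1.5$ | 0.193 | 0.389 | 0.582 |
| $1,\ 1,\ 1$ | 0.125 | 0.375 | 0.500 |

*Table 1: Three agents and two topics. Values are rounded.*

The *length* of a pair $ij$ in $Z_w$ is $|z_i-z_j|$. Call $w$ *balanced* if all its edges have the same length in $Z_w$. The cost of leaving a balanced network has an exact formula.

**Proposition 1.** *Let $w$ be balanced, with edge length $\ell$ and equilibrium $Z$. For every network $v$,*
$$\mathcal I(v)-\mathcal I(w)=\sum_{ij}v_{ij}\bigl(\ell^2-|z_i-z_j|^2\bigr)+\|Z_v-Z\|_{M_v}^2.\tag{1}$$
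*If $E(v)\subseteq E(w)$, then*
$$\mathcal I(v)-\mathcal I(w)=\|Z_v-Z\|_{M_v}^2=\|L_{v-w}Z\|_{M_v^{-1}}^2.\tag{2}$$

*Proof.* Expanding the square gives
$$\|Z_v-Z\|^2_{M_v}=\mathcal I(v)-2\langle S,Z\rangle+\|Z\|^2+\sum_{ij} v_{ij}|z_i-z_j|^2 .$$
Since $\langle S,Z\rangle=\mathcal I(w)=\|Z\|^2+m\ell^2$, this is (1). If $E(v)\subseteq E(w)$, the sum in (1) vanishes. The last equality in (2) follows from $M_v(Z_v-Z)=L_{w-v}Z$. ∎

### 3.2 Optimal Topologies

**Theorem 1.** *A network $w$ with $E(w)\subseteq\Gamma$ is optimal if and only if each of its edges is a longest pair of $\Gamma$ in $Z_w$. All optimal networks have the same equilibrium.*

*Proof.* We have $\partial\mathcal I/\partial w_{ij}=-|z_i-z_j|^2$. If an edge is shorter than some allowed pair, moving a little weight to that pair lowers the index. Conversely, if every edge is a longest allowed pair, then both terms of (1) are nonnegative for every allowed $v$. So $w$ is optimal, and $\mathcal I(v)=\mathcal I(w)$ forces $Z_v=Z_w$. ∎

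This gives a way to construct instances. Choose a centered $Z\ne0$ and any network $w$ supported on its longest allowed pairs. Then $w$ is optimal for $S=M_wZ$.

When all pairs are allowed, the edges of an optimal network are diameters of its equilibrium. This has the following consequence, which drives our main bound.

**Observation 1.** *Suppose all pairs are allowed. If $ij$ and $ij'$ are edges of an optimal network with edge length $\ell$, possibly with $j=j'$, then*
$$\langle z_i-z_j,\,z_i-z_{j'}\rangle=\ell^2-\tfrac12|z_j-z_{j'}|^2\ge\tfrac12\ell^2 .$$

It also links the possible optimal topologies to Borsuk's problem.

**Corollary 1.** *Suppose all pairs are allowed. For $k\le3$, a network is optimal for some opinions on $k$ topics if and only if it is $(k+1)$-colorable. For large $k$, some optimal networks have chromatic number at least $1.2^{\sqrt k}$.*

*Proof.* Given a proper $(k+1)$-coloring, place the color classes at the vertices of a regular simplex and use the construction above. Conversely, for $k\le3$, every bounded subset of $\mathbb R^k$ with positive diameter splits into $k+1$ parts of smaller diameter [3, 9]. These parts properly color any optimal network. For large $k$, some finite subset of $\mathbb R^k$ needs at least $1.2^{\sqrt k}$ such parts [15]. Put positive weight on all its diameters. ∎

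The next configuration is used in all our lower bounds.

**The hub configuration.** Let $k<n$ and $0<\beta\le1$. Agents $1,\dots,k$ are *hubs*, placed at the standard basis vectors $h_1,\dots,h_k$ of $\mathbb R^k$. Let $\nu=\vec1/\sqrt k$, a unit normal to their affine hull. For nonempty $C\subseteq[k]$, let $c(C)$ be the centroid of $\{h_a:a\in C\}$, and define
$$\alpha(g)=\sqrt{\beta+1/g},\qquad \pi(C)=c(C)+\alpha(|C|)\,\nu .$$
For $a\in C$ we have $|c(C)-h_a|^2=1-1/|C|$, and hence
$$|\pi(C)-h_a|^2=1+\beta.\tag{3}$$
Place all $n-k$ other agents at $\pi([k])$. Centering these $n$ points gives a matrix $Z^\beta$. For $\beta=1$, the distinct points form a regular simplex, and the diameters are exactly the pairs that contain a hub.

**Theorem 2.** *For $1\le k<n$, we have $N(n,k,0)=N_{\rm res}(n,k,0)=kn-\binom{k+1}2$.*

*Proof.* Let $w$ be optimal for $\Gamma$, with equilibrium $Z$ and edge length $\ell$. If $\ell=0$, then by (2) we may move all weight onto one edge of $w$. So assume $\ell>0$, and let $r\le k$ be the rank of $Z$.

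Each matrix $X=b_eb_e^TZ$ is centered, has its rows in the row space of $Z$, and makes $Z^TX$ symmetric. The first two conditions define a space of dimension $r(n-1)$. In orthonormal coordinates for the row space, $X\mapsto Z^TX$ maps this space onto $\mathbb R^{r\times r}$, as one sees by taking $X=ZA$. Symmetry therefore imposes $\binom r2$ independent conditions. The remaining dimension is
$$rn-\tbinom{r+1}2\le kn-\tbinom{k+1}2 .$$
By Carathéodory's theorem for cones, $L_wZ=L_vZ$ for some $v\ge0$ supported on at most this many edges of $w$. Taking the inner product with $Z$ gives $\|v\|_1=m$. So $v$ is a network with equilibrium $Z$, and it is optimal.

For the lower bound, allow all pairs. Let $Z=Z^1$, let $w$ be positive on all $kn-\binom{k+1}2$ diameters, and put $S=M_wZ$. By Theorem 1, any optimal $v$ is supported on diameters and satisfies $L_{v-w}Z=0$. For a non-hub $i$, the $k$ vectors $z_i-z_a$, $a\in[k]$, are linearly independent. So row $i$ of this equation gives $v_{ia}=w_{ia}$ for all hubs $a$. Row $a$ then gives $v_{ab}=w_{ab}$ for all hubs $b\neq a$, because the vectors $h_a-h_b$ are independent. Hence $v=w$. ∎

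Since $\binom n2\le kn$ when $k\ge n$, every instance has an optimal network with at most $kn$ edges.

### 3.3 Removing One Link

In this subsection, $w^*$ is an optimal network with equilibrium $Z^*$, and $w$ is a balanced network with $E(w)\subseteq E(w^*)$. Let $d_i$ be the weighted degrees of $w$, and put
$$M=M_w,\qquad \|X\|_*=\|X\|_{M^{-1}},\qquad R_e=b_e^TM^{-1}b_e .$$
Since $M_{ii}=1+d_i$, Cauchy–Schwarz applied to each column gives
$$\|X\|_*^2\ge\frac{|\text{row $i$ of }X|^2}{1+d_i}.\tag{4}$$
In particular, $R_e\ge1/(1+d_i)$ for $i\in e$, and $(M^{-1})_{ii}\ge1/(1+d_i)$. Therefore
$$\sum_ew_eR_e=n-\operatorname{Tr}M^{-1}\le\sum_i\frac{d_i}{1+d_i}\le n.\tag{5}$$

**Compensating for a deletion.** When an edge is deleted, each endpoint will strengthen its other light edges in proportion to their weights. To define this, fix $0<\delta\le1/4$ and any set $F\subseteq E(w)$ whose edges satisfy $w_eR_e\le\delta^3$. Let $\phi_i$ be the total weight of the edges of $F$ at $i$. For $e,f\in F$, define
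$$\Delta_i=\phi_i+\delta(1+d_i),\qquad p^e_f=\sum_{i\in e\cap f}\frac{w_f}{\Delta_i}.$$
For $i\in e\in F$, we have
$$w_e\le\delta^3/R_e\le\delta^3(1+d_i)\le\delta^2\Delta_i.\tag{6}$$
Thus $\|p^e\|_1\le2$ and $p^e_e\le2\delta^2\le\delta$.

For a family $X=(X_e)_{e\in F}$ of $n\times k$ matrices, define the seminorm
$$\mathcal E(X)=\Bigl(\sum_{e\in F}w_e\Bigl\|X_e-\sum_{f\in F}p^e_fX_f\Bigr\|_*^2\Bigr)^{1/2}.$$
For the family in part (b) below, the same sum without compensation is $\sum_{e\in F} w_eR_e$, which can be close to $n$. Compensation halves this bound.

**Lemma 1.**

*(a) Every family satisfies $\mathcal E(X)^2\le\sum_{e\in F}w_e\|X_e\|_*^2$.*

*(b) Suppose all pairs are allowed and $Z^*$ has diameter $1$. Then the family $X_e=b_eb_e^TZ^*$ satisfies $\mathcal E(X)^2\le(1+5\delta)\,n/2$.*

*Proof.* Define $V\in\mathbb R^{F\times n}$ by $V_{ei}=\sqrt{w_e/\Delta_i}$ for $i\in e$, and $V_{ei}=0$ otherwise. Put $Q=VV^T$. Let $H\succeq0$ be the Gram matrix with entries $H_{ef}=\sqrt{w_ew_f}\,\langle X_e,M^{-1}X_f\rangle$. Since $\sqrt{w_e}\,p^e_f=Q_{ef}\sqrt{w_f}$,
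$$\mathcal E(X)^2=\operatorname{Tr}\bigl(H(I-Q)^2\bigr).$$
For $t\in\mathbb R^n$, we have $|Vt|^2\le2\sum_it_i^2\phi_i/\Delta_i\le2|t|^2$. So $0\preceq Q\preceq2I$ and $(I-Q)^2\preceq I$. This proves (a).

For (b), write $V^TV=\operatorname{diag}(\phi_i/\Delta_i)+A$. Here $A_{ij}=w_{ij}/\sqrt{\Delta_i\Delta_j}$ for $ij\in F$, and the other entries of $A$ are zero. Since $\phi_i\le\Delta_i$, we have $Q^2\preceq Q+VAV^T$. Hence
$$\mathcal E(X)^2\le\operatorname{Tr}H-\operatorname{Tr}(HQ)+\operatorname{Tr}(HVAV^T).\tag{7}$$
We bound the three terms in turn. Put $\theta_i=\phi_i/(1+d_i)$.

*First term.* Every edge has length $1$ in $Z^*$, so $\operatorname{Tr}H=\sum_{e\in F}w_eR_e$. Each edge $ij$ outside $F$ has $R_{ij}\ge\frac12\bigl(\frac1{1+d_i}+\frac1{1+d_j}\bigr)$. Subtracting these edges from (5) gives
$$\operatorname{Tr}H\le\sum_i\frac{d_i}{1+d_i}-\frac12\sum_i\frac{d_i-\phi_i}{1+d_i}\le\frac n2+\frac12\sum_i\theta_i .$$

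*Second term.* We have
$$\operatorname{Tr}(HQ)=\sum_i\frac1{\Delta_i}\Bigl\|\sum_{f\in F,\,f\ni i}w_fX_f\Bigr\|_*^2 .$$
Row $i$ of the inner sum is $\sum_{j:\,ij\in F}w_{ij}(z_i^*-z_j^*)$. By Observation 1, its squared length is at least $\phi_i^2/2$. So (4) gives
$$\operatorname{Tr}(HQ)\ge\frac12\sum_i\frac{\theta_i^2}{\theta_i+\delta}\ge\frac12\sum_i\theta_i-\frac{\delta n}2 .$$

*Third term.* Let $T_{ef}=\sqrt{w_ew_f}\,b_e^TM^{-1}b_f$ for $e,f\in F$. Since $\sum_{e\in F}w_eb_eb_e^T\preceq M$, we have $0\preceq T\preceq I$, and $T$ has rank at most $n$. Each $H_{ef}$ equals $T_{ef}$ times an inner product of unit vectors. Therefore $\|H\|\le\|T\|\le\sqrt n$. By (6),
$$\|A\|^2=\sum_i\sum_{j:\,ij\in F}\frac{w_{ij}}{\Delta_i}\cdot\frac{w_{ij}}{\Delta_j}\le\delta^2n .$$
The operator norm of $V$ is at most $\sqrt2$, so $\operatorname{Tr}(HVAV^T)\le2\|H\|\,\|A\|\le2\delta n$.

Substituting the three bounds into (7), the terms in $\theta_i$ cancel. This leaves $n/2+5\delta n/2$. ∎

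The next lemma relates such expressions to the true cost of a deletion, including the cost of restoring the budget. Put
$$\Phi=\mathcal I(w),\qquad Y_e=b_eb_e^TZ_w .$$
Call an edge $e$ of $w$ *light* if $w_eR_e\le\delta^3$ and $w_e\le\delta m$.

**Lemma 2.** *Let $e$ be light. Let $p\ge0$ be supported on $E(w)$, with $\|p\|_1\le2$ and $p_e\le\delta$. Then some network $w'$ with $E(w')\subseteq E(w)\setminus\{e\}$ satisfies*
$$\sqrt{\mathcal I(w')-\Phi}\le(1+O(\delta))\,w_e\Bigl(\Bigl\|Y_e-\sum_fp_fY_f\Bigr\|_*+\frac{\sqrt\Phi}m\Bigr).$$

*Proof.* Let $a=w_e/(1-p_e)$ and $v=w-a(\chi_e-p)$. Then $v_e=0$, and $v_f\ge w_f$ for $f\ne e$. Also $\|v\|_1=(1+\tau)m$, where $|\tau|\le a/m\le2\delta$. Set $w'=v/(1+\tau)$. Since $b_eb_e^T\preceq R_eM$,
$$M_{w'}\succeq\frac{M-w_eb_eb_e^T}{1+2\delta}\succeq\frac{1-\delta^3}{1+2\delta}\,M .$$
Moreover,
$$-(1+\tau)L_{w'-w}Z_w=a\Bigl(Y_e-\sum_fp_fY_f\Bigr)+\tau L_wZ_w ,$$
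and $\|L_wZ_w\|_*^2\le\langle Z_w,L_wZ_w\rangle\le\Phi$. The claim follows from (2), the triangle inequality, and $a\le w_e/(1-\delta)$. ∎

From now on, let $\gamma=1/2$ in Problem 1 and $\gamma=1$ in Problem 2.

**Lemma 3.** *There is an absolute constant $C\ge4$ with the following property. Suppose $w$ has $N$ edges, $\delta=(n/N)^{1/4}\le1/4$, and $\Phi-\mathrm{OPT}\le2\delta^4\Phi$. Then some network $w'$ with $E(w')\subsetneq E(w)$ satisfies*
$$\mathcal I(w')\le\Bigl(1+(1+C\delta)\frac{\gamma n}{N^2}\Bigr)\Phi .$$

*Proof.* Let $\lambda$ be the minimum of $\mathcal I(w')-\Phi$ over networks with $E(w')\subsetneq E(w)$. By (2), $\lambda\ge0$. Let $\ell$ be the edge length of $w$. Then $m\ell^2\le\Phi$ and $\|Y_e\|_*=\ell\sqrt{R_e}$.

By (5), at most $n/\delta^3+1/\delta\le2\delta N$ edges are not light. Choose a vector $p=p^e$ as in Lemma 2 for each light edge $e$, and sum over these edges:
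$$(1-2\delta)N\sqrt\lambda\le(1+O(\delta))\bigl(W+\sqrt\Phi\bigr),\qquad W=\sum_{e\text{ light}}w_e\Bigl\|Y_e-\sum_fp^e_fY_f\Bigr\|_* .$$
Since $N\le n^2$, we have $\sqrt\Phi\le\delta^2\sqrt{n\Phi}$. It therefore suffices to choose the $p^e$ so that
$$W\le(1+O(\delta))\sqrt{\gamma n\Phi}.\tag{8}$$

For $\gamma=1$, take every $p^e=0$. Cauchy–Schwarz and (5) give $W\le\ell\sqrt{mn}\le\sqrt{n\Phi}$.

For $\gamma=1/2$, scale $S$ so that $Z^*$ has diameter $1$. Then $m\le\mathrm{OPT}\le\Phi$. Put $\rho=n/(\delta^2m)$, and let $F$ be the set of light edges with $R_e\le\rho$.

For light edges outside $F$, take $p^e=0$. By (5), their contribution to $W$ is at most
$$\ell\sum_e\frac{w_eR_e}{\sqrt\rho}\le\delta\ell\sqrt{mn}\le\delta\sqrt{n\Phi}.$$

For $e\in F$, use the vectors $p^e$ defined before Lemma 1. By Cauchy–Schwarz, these edges contribute at most $\sqrt m\,\mathcal E(Y)$. We compare $Y$ with the family $X_e=b_eb_e^TZ^*$. Lemma 1(a), followed by (2) applied to the balanced network $w^*$, gives
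$$\mathcal E(Y-X)^2\le\sum_{e\in F}w_eR_e\,|b_e^T(Z_w-Z^*)|^2\le\rho\,\|Z_w-Z^*\|_M^2=\rho\,(\Phi-\mathrm{OPT})\le\frac{2\delta^2n\Phi}m .$$
Together with Lemma 1(b), this yields
$$\sqrt m\,\mathcal E(Y)\le\sqrt{(1+5\delta)mn/2}+\delta\sqrt{2n\Phi}\le(1+O(\delta))\sqrt{n\Phi/2}.$$
Adding the two contributions proves (8). ∎

### 3.4 Optimizing over Sparse Topologies

**The algorithm.** Given a target $K$, start from an optimal network $w^*$ with at most $kn$ edges. While the current network has more than $K$ edges, replace it by the best network supported on a proper subset of its edges.

Each round solves one convex program per edge, of the kind used in [17]. There are at most $\min\{kn,n^2\}$ rounds. We analyze the procedure assuming that these programs are solved exactly.

**Theorem 3.** *Let $C$ be the constant of Lemma 3, and let $K$ be an integer with $C^4n\le K\le kn$. The algorithm returns a reweighted subgraph $w$ of $w^*$ with at most $K$ edges and*
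$$\ln\frac{\mathcal I(w)}{\mathrm{OPT}}\le\gamma\Bigl(1+C\bigl(n/K\bigr)^{1/4}\Bigr)\Bigl(\frac nK-\frac1k\Bigr).$$

*Proof.* Put $\gamma'=\gamma(1+C(n/K)^{1/4})$, so $\gamma'\le2$. Every iterate is optimal on its own edge set, so it is balanced by Theorem 1. We show by induction that an iterate $w$ with $N$ edges satisfies
$$\ln\frac{\mathcal I(w)}{\mathrm{OPT}}\le\gamma'\sum_{\max(N,K)<j\le kn}\frac n{j^2}.\tag{9}$$
This holds for $w^*$. Suppose it holds for an iterate with $N>K$. The right side of (9) is then at most $2n/N$. Since $1-1/x\le\ln x$, we get $\mathcal I(w)-\mathrm{OPT}\le(2n/N)\,\mathcal I(w)$. Also $(n/N)^{1/4}\le1/C\le1/4$.

So Lemma 3 applies, and the next round increases the left side of (9) by at most $\gamma'n/N^2$. The right side gains at least the term $j=N$, which completes the induction. At termination, the sum in (9) is at most $n/K-1/k$. ∎

We next show that no method does substantially better. In the hard instance, a non-hub that is linked to only $g$ of the $k$ hubs incurs a loss of order $1/g-1/k$.

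**Theorem 4.** *For $1\le k<n$ and $0<\epsilon\le1$,*
$$N(n,k,\epsilon)\ge\frac{n-k}{1/k+2\epsilon+\epsilon^2},\qquad N_{\rm res}(n,k,\epsilon)\ge\frac{n-k}{1/k+\epsilon+2\epsilon^{3/2}} .$$

*Proof.* We use the hub configuration $Z=Z^\beta$. For Problem 1, take $\beta=1$. For Problem 2, take $\beta=\sqrt\epsilon$ and allow only pairs consisting of a hub and a non-hub.

In both cases, let $w^*$ give weight $m/(k(n-k))$ to each pair of a hub and a non-hub, and put $S=M_{w^*}Z$. By Theorem 1, $w^*$ is optimal. We will let $m\to\infty$, and in this proof constants may depend on everything except $m$. By (3),
$$\mathrm{OPT}=(1+\beta)m+O(1).$$
Let $N$ denote $N(n,k,\epsilon)$ or $N_{\rm res}(n,k,\epsilon)$, as appropriate. Let $w$ be an allowed network with at most $N$ edges and $\mathcal I(w)\le(1+\epsilon)\mathrm{OPT}$. By Cauchy–Schwarz, every $n\times k$ matrix $Y\ne0$ satisfies
$$\mathcal I(w)\ge\frac{\langle S,Y\rangle^2}{\|Y\|^2+\sum_{ij}w_{ij}|y_i-y_j|^2}.\tag{10}$$

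*Every component of $w$ contains a hub.* Row $i$ of $S$, for a non-hub $i$, equals $z_i+\frac m{n-k}\alpha(k)\nu$. Suppose some component has no hub. Take $y_i=\nu$ on that component and $y_i=0$ elsewhere. Then (10) gives $\mathcal I(w)=\Omega(m^2)$, which is impossible for large $m$.

*A test configuration.* For a non-hub $i$, let $C_i$ be its set of hub neighbors, or $\{1\}$ if it has none. Put $g_i=|C_i|$. We claim that $\sum_ig_i\le N$. To see this, charge each non-hub without a hub neighbor to the first edge of a shortest path from it to the hubs. These edges are distinct, and none of them contains a hub.

Let $y_a=h_a$ for hubs and $y_i=\pi(C_i)$ for non-hubs. Every edge of $w$ has squared length at most $1+\beta$ in $Y$. For an edge between a hub and a non-hub, this is (3). Other edges occur only in Problem 1, where $\beta=1$. Two hubs are at squared distance $2$. For two non-hubs,
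$$|y_i-y_j|^2\le\frac1{g_i}+\frac1{g_j}+\bigl(\alpha(g_i)-\alpha(g_j)\bigr)^2\le\frac1{g_i}+\frac1{g_j}+\Bigl|\frac1{g_i}-\frac1{g_j}\Bigr|\le2 .$$
So the denominator in (10) is at most $(1+\beta)m+O(1)$.

*The numerator.* The vectors $c([k])-h_a$ sum to zero, are orthogonal to $\nu$, and have squared length $1-1/k$. Hence, for each non-hub $i$,
$$\frac1k\sum_{a=1}^k\bigl\langle\pi([k])-h_a,\ y_i-h_a\bigr\rangle=1-\frac1k+\alpha(k)\alpha(g_i).$$
The function $\alpha$ is convex and decreasing, so the average of the $\alpha(g_i)$ is at least $\bar\alpha=\alpha(N/(n-k))$. Using $\langle S,Y\rangle=\langle Z,L_{w^*}Y\rangle+O(1)$ and $1-1/k=1+\beta-\alpha(k)^2$, we obtain
$$\langle S,Y\rangle\ge m\bigl(1+\beta+\alpha(k)(\bar\alpha-\alpha(k))\bigr)-O(1).$$

Substitute both estimates into (10), divide by $\mathrm{OPT}$, and let $m\to\infty$:
$$1+\frac{\alpha(k)(\bar\alpha-\alpha(k))}{1+\beta}\le\sqrt{1+\epsilon}\le1+\frac\epsilon2 .$$
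Thus $\bar\alpha\le\alpha(k)+\epsilon(1+\beta)/(2\alpha(k))$. Squaring, and using $\alpha(k)^2\ge\beta$ and $\beta\le1$, gives
$$\frac{n-k}N\le\frac1k+(1+\beta)\epsilon+\frac{\epsilon^2}\beta .$$
The two choices of $\beta$ give the two bounds. ∎

Combining Theorems 3 and 4 answers Problems 1 and 2.

**Theorem 5.** *There is an absolute constant $\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$, $k\ge1$ and $n\ge\epsilon^{-2}$,*
$$N(n,k,\epsilon)=\bigl(1\pm O(\epsilon^{1/4})\bigr)\frac{kn}{1+2k\epsilon},\qquad N_{\rm res}(n,k,\epsilon)=\bigl(1\pm O(\epsilon^{1/4})\bigr)\frac{kn}{1+k\epsilon}.$$
*The upper bounds hold for all $n\ge2$.*

*Proof.* Put $t=1/k+\epsilon/\gamma$. In both problems the claimed leading term is $n/t$.

*Upper bound.* If $k\le\epsilon^{-3/4}$, an exact optimum with at most $kn\le(1+2\epsilon^{1/4})\,n/t$ edges suffices.

Otherwise $\epsilon\le t\le3\epsilon^{3/4}$. Let
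$$t'=\frac1k+\bigl(1-(C+1)t^{1/4}\bigr)\frac\epsilon\gamma,\qquad K=\lceil n/t'\rceil .$$
For small $\epsilon_0$, we have $1/k\le t'\le t\le C^{-4}$, so $C^4n\le K\le kn$. Theorem 3 gives a network $w$ with at most $K$ edges and
$$\ln\frac{\mathcal I(w)}{\mathrm{OPT}}\le(1+Ct^{1/4})\bigl(1-(C+1)t^{1/4}\bigr)\epsilon\le(1-\epsilon)\epsilon\le\ln(1+\epsilon).$$
Finally, $(t-t')/t\le2(C+1)\,\epsilon\,t^{-3/4}=O(\epsilon^{1/4})$. Rounding up adds a relative error of at most $t$. Hence $K\le(1+O(\epsilon^{1/4}))\,n/t$.

*Lower bound.* Both quantities are nondecreasing in $k$, since we can append zero columns to $S$. Apply Theorem 4 with $k'=\min\{k,\lceil\epsilon^{-3/2}\rceil\}$ topics. We have $k'\le2\sqrt\epsilon\,n<n$ and $1/k'\le1/k+\epsilon^{3/2}$. So at least $(1-O(\sqrt\epsilon))\,n/t$ edges are needed. ∎

## 4 Conclusion

For small $\epsilon$ and $n\ge\epsilon^{-2}$, we determined to leading order how many links are needed, in the worst case, to minimize polarization and disagreement on $k$ topics within a factor $1+\epsilon$. When all links are allowed, the required average degree $d$ satisfies
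$$\frac1d\approx\epsilon+\frac1{2k}.$$
With a prescribed set of links and many topics, twice as many edges can be necessary.

Several questions remain. Can the error term $O(\epsilon^{1/4})$ be improved to $O(\epsilon)$? What is the sharp trade-off when $n$, $k$ and $1/\epsilon$ are all comparable, a range where our bounds need not match? Can the same sparsity be reached without solving a convex program for every candidate deletion? Finally, does the factor of two survive when topics influence one another, as in [19, 23]?
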